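# A Short Proof of Screening Consistency for Orthogonal Matching Pursuit in High-Dimensional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

Variable screening reduces a very large set of predictors to a small one that still contains every relevant variable. Xie, Li, Shi, and Lu showed that orthogonal matching pursuit (OMP) achieves this within $\lceil Kn^{\xi_0+4\xi_{\min}}\rceil$ steps, with probability tending to 1. This article gives a short, self-contained proof of their theorem, including the constant $K$. One coordinatewise inequality shows that, while a relevant predictor is missing, each step removes a fixed share of the total sum of squares. No projection matrices, matrix inverses, or union bounds over submodels are needed. The proof weakens the growth condition, divides the step count by the square of the true model size, and gives the screening consistency of BIC in two more lines. With one integration added, it also gives a step count linear in the true model size, without the induction used in earlier proofs of that rate.

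## 1. Introduction

When the number of predictors $d$ far exceeds the sample size $n$, regression analysis usually begins by discarding most of them. A relevant predictor lost at this stage cannot be recovered later. The basic question about a screening method is therefore whether it retains the whole true model.

For OMP, the main theorem of Xie et al. [1] answers this question positively. Its proof bounds the eigenvalues of sample covariance submatrices and splits the projected response into signal and noise. It then estimates the two parts separately, the second by a maximum of chi-square variables over all small submodels.

We work with the coefficient error $h=\beta-\hat\beta$ and the score vector $c=X^T(y-X\hat\beta)/n$ of the current fit. The score vanishes at selected predictors, and the error vanishes at unselected irrelevant ones. At every other predictor, $|h_j|$ is at least the smallest nonzero coefficient size $\beta_{\min}$. Hence
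$$h_jc_j\le \frac{\|c\|_\infty}{\beta_{\min}}\,h_j^2\qquad\text{for every }j.$$
The left sides add up to nearly $h^T\Sigma h$, where $\Sigma$ is the covariance matrix of the predictors. So the largest score is at least about $\lambda_{\min}(\Sigma)\beta_{\min}$, and this limits the number of steps. The noise is never projected, so it does not matter that the selected set depends on the data.

Section 2 reviews earlier work and identifies the ideas taken from it. Section 3 states the conditions and results, Section 4 compares the proofs, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Literature Review

Fan and Lv [3] introduced the sure screening property. Wang [2] proved it for forward regression (FR) in $O(d_0^2/\beta_{\min}^4)$ steps, where $d_0$ is the true model size. His method is to bound the decrease of the residual sum of squares from below and add up the decreases. Kolar and Xing [4] treated multiple responses, and Xie et al. [1] obtained $O(d_0/\beta_{\min}^4)$ steps for OMP. Cheng et al. [5] tightened Wang's argument to $O(d_0/\beta_{\min}^2)$ steps for FR.

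Ing and Lai [6] derived sure screening for OMP from a convergence rate for its prediction error. Their result already has the step scale $\beta_{\min}^{-2}$ and the growth condition of Theorem 1 below. However, they assume uniform $\ell_1$ bounds on $\beta$ and on the coefficients of regressions among the predictors, and [1] assumes neither. Chen et al. [7] gave a similar analysis of FR.

In sparse recovery, Cai and Wang [8] bounded the largest score from below for paths that select only relevant variables. Shalev-Shwartz et al. [9] proved a one-step contraction of the excess loss that allows wrong selections. Zhang [10] combined it with two inductions to show that $O(d_0)$ steps suffice under sparse eigenvalue bounds. Cohen et al. [11] simplified his proof, and Wang and Shim [12] improved its constant for nearly orthogonal designs. Kozbur [13] bounded the size of a thresholded FR model by $O(d_0)$ using Grothendieck's inequality.

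We borrow three ideas:

- Adding up the decreases, and comparing consecutive BIC values, come from [2].
- Pairing the score with the coefficient error comes from [9, 10].
- Comparing the fit with truncations of $\beta$, used only in Theorem 3, also appears in [10].

Lemma 1 and the perturbation bounds (A.1) are standard. Our contribution is to read the pairing coordinate by coordinate, so that it yields screening directly, and to replace the inductions of [10, 11] by an integral.

## 3. Variable Screening by OMP

### 3.1. Model and Technical Conditions

Consider the model
$$y=X\beta+\varepsilon,\tag{1}$$
where $X$ is $n\times d$ with $d\ge n$. The rows $(x_i^T,\varepsilon_i)$ of $Z=(X,\varepsilon)$ are independent and identically distributed with mean zero, $\operatorname{Cov}(x_i)=\Sigma$, and $E(x_i\varepsilon_i)=0$. As in [1], the response is scaled so that $\operatorname{Var}(y_i)=1$. The true model $T=\{j:\beta_j\ne0\}$ has size $d_0\ge1$, and $\beta_{\min}=\min_{j\in T}|\beta_j|$. We write $\|\cdot\|$ for the Euclidean norm.

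The model may change with $n$. The constants below are fixed and positive, except that the exponents may be zero.

**(C1) Tails.** $E\exp(U^2/C_0)\le2$ for every entry $U$ of $Z$.

**(C2) Covariance matrix.** The eigenvalues of $\Sigma$ lie in $[\tau_{\min},\tau_{\max}]$.

**(C3) Regression coefficients.** $\|\beta\|\le C_\beta$ and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$.

**(C4) Growth rates.** $\log d\le\nu n^\xi$, $d_0\le\nu n^{\xi_0}$, and $\xi+6\xi_0+12\xi_{\min}<1$.

These are the conditions that [1] takes from Wang [2], written in Wang's notation and with normality relaxed. Normal errors and predictors satisfy (C1) with $C_0=3\max(1,\tau_{\max})$.

The normality condition in [1] names only the errors, but the proof there also applies a Gaussian-type concentration bound to the predictors. Some such assumption is necessary. For example, let $d>n$, let the only relevant predictor equal $\pm n$ with probability $1/(2n^2)$ each and zero otherwise, and let the others be independent standard normal. Then $\Sigma=I$, yet with probability at least $1-1/n$ the relevant column is zero and is never selected.

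### 3.2. OMP Algorithm

Let $L(v)=\|y-Xv\|^2/n$ and $S^{(0)}=\emptyset$. The solution path $S^{(1)}\subset\dots\subset S^{(n)}$ is built by alternating two operations.

1. **Evaluation.** Let $\hat\beta^{(k)}$ minimize $L$ among vectors supported on $S^{(k)}$, and put
$$L_k=L(\hat\beta^{(k)}),\qquad c^{(k)}=X^T(y-X\hat\beta^{(k)})/n,\qquad g_k=\|c^{(k)}\|_\infty .$$
2. **Screening.** Choose $j\notin S^{(k)}$ with $|c^{(k)}_j|$ largest, and put $S^{(k+1)}=S^{(k)}\cup\{j\}$.

By the normal equations, $c^{(k)}$ vanishes on $S^{(k)}$. The chosen index therefore has $|c_j^{(k)}|=g_k$.

### 3.3. Theoretical Properties

All sampling error enters through one number. Let $\delta$ be the largest absolute entry of $(Z^TZ-EZ^TZ)/n$.

**Lemma 1.** *If (C1) holds and $\log d=o(n)$, then $\delta=O_P(\sqrt{(\log d)/n})$.*

**Lemma 2.** *Assume (C2). If $T\not\subseteq S^{(k)}$ and $k+d_0\le a$, then*
$$g_k\ge(\tau_{\min}-\eta_a)\beta_{\min},\qquad\text{where }\eta_a=a\delta+\sqrt a\,\delta/\beta_{\min}.\tag{2}$$

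These two lemmas give the main result. Its last assertion is Theorem 1 of [1].

**Theorem 1.** *Assume (C1), (C2), and $\log d=o(n\beta_{\min}^4)$. Then*
$$P(T\subseteq S^{(m)})\to1,\qquad m=\left\lceil\frac{2\tau_{\max}}{\tau_{\min}^2\beta_{\min}^2}\right\rceil.\tag{3}$$
*In particular, under (C1)–(C4),*
$$P\left(T\subseteq S^{(\lceil Kn^{\xi_0+4\xi_{\min}}\rceil)}\right)\to1,\qquad K=2\tau_{\max}\tau_{\min}^{-2}C_\beta^2\nu_\beta^{-4}\nu.\tag{4}$$

In terms of the exponents, (3) needs only $\xi+4\xi_{\min}<1$.

To choose one model from the path, [1] uses the criterion of Chen and Chen [14],
$$\mathrm{BIC}(k)=\log L_k+k(\log n+2\log d)/n,$$
where we set $\log0=-\infty$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\hat k$ minimize $\mathrm{BIC}(k)$ over $1\le k\le N$, where $m\le N\le n$. Then $P(T\subseteq S^{(\hat k)})\to1$.*

The case $N=n$ is Theorem 2 of [1]. A smaller $N$ excludes the saturated fit, whose residual is zero.

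The next result goes beyond [1] and is not used for the first two. Its growth condition is weaker than that of Theorem 1, and its step count does not involve $\beta_{\min}$.

**Theorem 3.** *Assume (C1), (C2), and $d_0\log d=o(n\beta_{\min}^2)$. Then*
$$P(T\subseteq S^{(q)})\to1,\qquad q=\lceil5(\tau_{\max}/\tau_{\min})^2d_0\rceil.\tag{5}$$

The proofs use the selection rule only through the one-step bound (A.3). From any given model, FR decreases $L$ at least as much as OMP does, so all three theorems also hold for FR.

## 4. Comparative Analysis

### 4.1. Proofs

The table lists the parts of earlier arguments that the proof of Theorem 1 does without.

| Source | Order of step count | Parts no longer needed |
|---|---|---|
| Wang [2]; Xie et al. [1] | $d_0^2/\beta_{\min}^4$; $d_0/\beta_{\min}^4$ | Projected signal estimate; chi-square maximum over submodels |
| Cheng et al. [5] | $d_0/\beta_{\min}^2$ | Projection update formula; eigenvalue lemma for projected columns |
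| Ing and Lai [6] | $1/\beta_{\min}^2$ | Prediction error theorem; two $\ell_1$ assumptions |
| Zhang [10]; Cohen et al. [11] | $d_0$ | Contraction lemma; induction over sparsity levels |

The shortest alternative we can assemble from the literature iterates the contraction lemma [10, Lemma A.3] and then converts small excess loss into small coefficient error [10, Lemma A.2]. It still needs concentration and perturbation bounds such as Lemma 1 and (A.1). Lemma 2 replaces both lemmas from [10] by one chain of inequalities, and no geometric decay has to be tracked.

### 4.2. Step Counts

Take $\Sigma=I$, $d_0=8$, and $\|\beta\|^2=1/2$, with the best constants in (C2)–(C4). If the nonzero coefficients are equal, the asymptotic guarantees (4), (3), and (5) require 2048, 32, and 40 steps, respectively. If instead $\beta_{\min}=0.1$, they require 80,000, 200, and 40 steps.

## 5. Conclusion and Future Research

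The screening consistency of OMP follows from two facts. A fit that omits a relevant predictor has a large score, and the squared maximal scores along the path have a bounded sum. Applying the second fact at every coefficient scale gives a step count proportional to $d_0$.

The constant in Theorem 3 is quadratic in $\kappa=\tau_{\max}/\tau_{\min}$, whereas Zhang's longer argument gives order $\kappa\log(2\kappa)$. It would be useful to know whether an integral argument can reach that order.

## Appendix

### Proof of Lemmas and Theorems

Write $\hat\Sigma=X^TX/n$ and $u=X^T\varepsilon/n$. The entries of $\hat\Sigma-\Sigma$ and $u$ are at most $\delta$ in absolute value. If $v$ has at most $a$ nonzero entries, then $\|v\|_1\le\sqrt a\|v\|$, and so
$$|v^T(\hat\Sigma-\Sigma)v|\le a\delta\|v\|^2,\qquad |v^Tu|\le\sqrt a\,\delta\|v\|.\tag{A.1}$$

**Proof of Lemma 1.** Let $U,V$ be entries of one row of $Z$, and put $W=UV/C_0$. Since $|UV|\le(U^2+V^2)/2$, (C1) and convexity give $Ee^{|W|}\le2$. For $|s|\le1$, the exponential series gives
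$$Ee^{sW}\le1+sEW+s^2E(e^{|W|}-1)\le e^{sEW+s^2}.$$
For $0<s\le1$, Markov's inequality now shows that the average of $n$ independent copies of $W$ differs from $EW$ by more than $2s$ with probability at most $2e^{-ns^2}$. Thus $P(\delta>2C_0s)\le2(d+1)^2e^{-ns^2}$. Take $s^2=3(\log d)/n$. ∎

**Proof of Lemma 2.** Put $h=\beta-\hat\beta^{(k)}$. This vector has at most $a$ nonzero entries, and $c^{(k)}=\hat\Sigma h+u$. The product $h_jc_j^{(k)}$ vanishes unless $j\in T\setminus S^{(k)}$, and for such $j$ we have $|h_j|=|\beta_j|\ge\beta_{\min}$. Hence, by (C2) and (A.1),
$$\frac{g_k}{\beta_{\min}}\|h\|^2\ \ge\ h^Tc^{(k)}\ =\ h^T\hat\Sigma h+h^Tu\ \ge\ (\tau_{\min}-a\delta)\|h\|^2-\sqrt a\,\delta\|h\|.$$
Divide by $\|h\|^2$, and note that $\|h\|\ge\beta_{\min}$ because $T\not\subseteq S^{(k)}$. ∎

**Proof of Theorem 1.** The scaling of the response gives
$$\tau_{\min}d_0\beta_{\min}^2\le\tau_{\min}\|\beta\|^2\le\operatorname{Var}(y_i)=1.\tag{A.2}$$
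Thus $d_0\le m\asymp\beta_{\min}^{-2}=o(\sqrt{n/\log d})$, and Lemma 1 gives $m\delta\to0$ in probability. It follows that $\eta_{2m}$ and $|L_0-1|$ tend to zero in probability, since $\eta_{2m}=O(m\delta)$ and $|L_0-1|\le\delta(1+\|\beta\|_1)^2=O(m\delta)$.

Let $j$ be the index added to $S^{(k)}$. Then $L_{k+1}\le L(\hat\beta^{(k)}+\theta e_j)=L_k-2\theta c_j^{(k)}+\theta^2\hat\Sigma_{jj}$ for every $\theta$. Since $\hat\Sigma_{jj}\le\tau_{\max}+\delta$, the choice $\theta=c_j^{(k)}/(\tau_{\max}+\delta)$ gives
$$L_k-L_{k+1}\ge\frac{g_k^2}{\tau_{\max}+\delta}.\tag{A.3}$$
By Lemma 2 with $a=2m$, the right side is at least $(2-o_P(1))/m$, uniformly over $k<m$ with $T\not\subseteq S^{(k)}$. So, with probability tending to 1,
$$L_k-L_{k+1}>L_0/m\qquad\text{whenever }k<m\text{ and }T\not\subseteq S^{(k)}.\tag{A.4}$$
The loss is nonnegative, so it cannot fall by more than $L_0/m$ at each of $m$ steps. Hence $T\subseteq S^{(m)}$, which proves (3).

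Under (C3) and (C4), $\log d=o(n\beta_{\min}^4)$ because $\xi+4\xi_{\min}<1$. Also $C_\beta^2\ge d_0\beta_{\min}^2$, so
$$Kn^{\xi_0+4\xi_{\min}}\ge\frac{2\tau_{\max}C_\beta^2d_0}{\tau_{\min}^2\beta_{\min}^4}\ge d_0^2\,\frac{2\tau_{\max}}{\tau_{\min}^2\beta_{\min}^2}.$$
The path is nested, so (4) follows. ∎

**Proof of Theorem 2.** On the event (A.4), any $k$ with $T\not\subseteq S^{(k)}$ satisfies $k<m\le N$ and $L_{k+1}<(1-1/m)L_k$. Hence $\mathrm{BIC}(k+1)<\mathrm{BIC}(k)-1/m+3(\log d)/n$. Since $m\log d=o(n)$, no such $k$ is a minimizer for large $n$. ∎

**Proof of Theorem 3.** Put $a=q+d_0$, which is $O(d_0)$ and $o(n)$. By (A.2), $\sqrt a\,\beta_{\min}=O(1)$. Therefore $\eta:=\eta_a=O(\sqrt{d_0}\,\delta/\beta_{\min})$, which tends to zero in probability by Lemma 1. Work on the event $\eta<\tau_{\min}$, and set
$$\lambda=\tau_{\min}-\eta,\qquad\Lambda=\tau_{\max}+2\eta+\eta^2/\lambda,\qquad t_k=2g_k/\lambda.$$
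Suppose that $T\not\subseteq S^{(q)}$. Lemma 2 then gives $t_k\ge\beta_{\min}$ for all $k<q$.

Fix $t\ge\beta_{\min}$. Obtain $b$ from $\beta$ by setting to zero every entry with $|\beta_j|\le t$, and put $B=\|\beta-b\|^2\ge\beta_{\min}^2$.

*Step 1: a fit with small scores is at least as good as $b$.* Let $k<q$ satisfy $t_k\le t$, and put $h=b-\hat\beta^{(k)}$. As in Lemma 2, $h_jc_j^{(k)}$ vanishes unless $|h_j|>t$. Thus
$$2h^Tc^{(k)}\le(2g_k/t)\|h\|^2\le\lambda\|h\|^2\le h^T\hat\Sigma h.$$
Consequently $L(b)=L_k-2h^Tc^{(k)}+h^T\hat\Sigma h\ge L_k$.

*Step 2: the loss can fall at most $\Lambda B$ below $L(b)$.* Apply (A.1) to the identity $L(\beta-w)-L(\beta)=w^T\hat\Sigma w+2w^Tu$, first with $w=\beta-b$ and then with $w=\beta-\hat\beta^{(q)}$. This gives
$$L(b)-L(\beta)\le(\tau_{\max}+2\eta)B,$$
$$L_q-L(\beta)\ge\min_{z\ge0}(\lambda z^2-2\eta\beta_{\min}z)\ge-\eta^2B/\lambda.$$
Hence $L(b)-L_q\le\Lambda B$.

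*Step 3: integrate over $t$.* Sum (A.3) over the indices $k<q$ with $t_k\le t$. If there are any, Step 1 applied to the first of them shows that the decreases total at most $L(b)-L_q$. Since $\tau_{\max}+\delta\le\Lambda$, Step 2 gives
$$\sum_{k<q:\ t_k\le t}t_k^2\ \le\ \frac{4\Lambda^2}{\lambda^2}\sum_{j\in T:\ |\beta_j|\le t}\beta_j^2\qquad\text{for all }t\ge\beta_{\min}.$$
Multiply by $2t^{-3}$ and integrate over $[\beta_{\min},\infty)$. Because $x^2\int_x^\infty2t^{-3}\,dt=1$, every index in either sum contributes exactly 1. Therefore
$$q\le4(\Lambda/\lambda)^2d_0.$$
But $\Lambda/\lambda\to\tau_{\max}/\tau_{\min}$ in probability, so by the definition of $q$ this inequality has probability tending to zero. ∎
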